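# Learning to Generalize Provably without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to optimize (L2O) trains an optimizer on one task and then applies it to others. The main theorem of Yang et al. (2023a) bounds the test error of a model trained by a Hessian-regularized learned optimizer. Its proof imports two results on empirical risk landscapes: (*i*) uniform convergence of the Hessian, and (*ii*) a correspondence between empirical and population critical points. We give a short, self-contained proof that needs neither. At each of finitely many population minima, it suffices to control one gradient and one scalar curvature. The argument also removes a factor $\sqrt{\log N}$ from the bound, where $N$ is the sample size. We retain a comparison with gradient descent that the published proof uses but the published statement omits, and we show that the statement is false without it. We also correct the companion inequality between local entropy and the Hessian, and prove it in a few lines.

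## 1 Introduction

Neural networks are usually trained by update rules that are designed and tuned by hand. *Learning to optimize (L2O)* instead fits the update rule (the **optimizer**) to sample problems (the **optimizees**), and then applies it to new ones (Andrychowicz et al., 2016; Chen et al., 2022).

A basic question is whether a model trained in this way performs well on unseen data. Yang et al. (2023a) called this **optimizee generalization**, and proposed to encourage it by penalizing sharpness during meta-training. Their main result, Theorem 2, bounds the excess test loss in terms of the Hessian norm attained in meta-training, the discrepancy between the tasks, an optimization error and a statistical error.

The only substantial difficulty is statistical: the basin that the optimizer reaches depends on the sample. The published proof handles this through two theorems of Mei et al. (2018), which describe the empirical landscape on an entire ball. This paper shows that much less information is needed.

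### 1.1 Main Contributions

Our Theorems 1 and 2 are numbered to match those of Yang et al. (2023a).

- **An elementary proof of the main theorem.** Whichever basin is reached, its population minimizer belongs to a finite set that does not depend on the sample. At such a point, the theorem needs only an upper bound on the population Hessian norm by the empirical one. The top eigenvector of the population Hessian is deterministic, so this is a one-sided estimate for a scalar average. One elementary lemma therefore replaces both landscape theorems. The proof (Appendices B.2 and B.3) uses no net, no matrix concentration and no Morse condition.

- **The hypothesis that the theorem needs.** The published proof assumes that the regularized optimizer reaches a training loss no larger than that of gradient descent. We state this condition, show that the theorem fails without it, and give a bound for the case where it is dropped.

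- **A corrected entropy inequality.** Theorem 1 of Yang et al. (2023a) contains an unspecified constant $m$. We prove it as printed for all sufficiently large $m$, show that it can fail otherwise, and give a version valid for every $m$. The main theorem does not depend on this part.

## 2 Related Work

**Learning to Optimize (L2O).** Andrychowicz et al. (2016) modeled the update rule by a recurrent network, and Chen et al. (2022) survey the area. Yang et al. (2023b) analyze optimizers that adapt at test time, and Sambharya and Stellato (2024) give data-driven performance guarantees. These results concern other quantities, and we know of no proof of the theorem studied here apart from the original one. We keep three of its elementary steps: the splitting of the error by the triangle inequality, the comparison with gradient descent, and the final Taylor expansion.

**Landscape of Empirical Risk.** Mei et al. (2018) prove uniform convergence of gradients and Hessians, and deduce a correspondence of critical points for strongly Morse risks. Bounding an estimation error by the empirical gradient at the population minimizer is classical; see Negahban et al. (2012). Closest to our method, Yi et al. (2022) show that nondegenerate population minima are finite in number and treat them one at a time, in order to bound the expected excess risk on a single task. Zekhnini et al. (2026) use chaining to obtain rates without $\log N$ for finite sets of global minimizers. Our gradient estimate uses Gaussian averaging as in Hsu et al. (2012), and our scalar estimate is the usual proof of Bernstein's inequality. None of these tools is new. Our contribution is the reduction of the L2O theorem to them.

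**Flatness and Local Entropy.** Chaudhari et al. (2019) used local entropy to steer training toward wide valleys. Yang et al. (2023a) related it to the Hessian by truncating its defining integral. We use instead the tangent-plane bound for convex functions and the argument behind the derivative inequality of Landau (1913).

## 3 Local Entropy and the Hessian

The **local entropy** of a loss $f:\mathbb R^p\to\mathbb R$ is

$$G(\theta;\gamma)=\log\int \exp\Big(-f(\theta+z)-\frac\gamma2\|z\|^2\Big)\,dz,\qquad \gamma>0.$$

Let $f$ be convex and $M$-Lipschitz, with a $\rho$-Lipschitz Hessian. For $m>0$ and $Y\sim\mathcal N(0,I/\gamma)$, put

$$A=mM+\tfrac12\rho m^3,\qquad C_m=-\log\mathbb P(\|Y\|\le m).$$

In this notation, Theorem 1 of Yang et al. (2023a) asserts for non-negative $f$ that

$$\|\nabla^2f(\theta)\|\le D^{-1}(-G(\theta;\gamma)),\tag{1}$$

where $D(x)=\log(x+\gamma)+f(\theta)+(p-1)\log\gamma-\frac p2\log(2\pi)-A-C_m$.

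**Theorem 1 (Local entropy and Hessian).** *Let $f$ be as above. For every $m>0$ and every $\theta$, we have $\|\nabla^2f(\theta)\|\le\widetilde D^{-1}(-G(\theta;\gamma))$, where*

$$\widetilde D(x)=\frac p2\log\frac{x+\gamma}{2\pi}+f(\theta)-\frac{\|\nabla f(\theta)\|^2}{2\gamma}-\frac A2-C_m.$$

*Inequality (1) holds if $m^2\gamma\ge2$ and $A\ge p\log\gamma+M^2/\gamma$, and hence for all sufficiently large $m$. It does not hold for arbitrary $m$ and $\gamma$.*

The proof is in Appendix A. It is short because the Lipschitz assumptions alone force $\|\nabla^2f\|\le A/m^2$, so the error terms absorb the Hessian term. For the same reason, inequalities of this form say little about how entropy controls curvature.

## 4 Learning to Generalize in L2O

This section fixes the notation and states the main theorem.

### 4.1 Preliminary

Let $\xi_1,\dots,\xi_N$ be i.i.d. samples. The empirical and population meta-training losses are

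$$\hat L_{tr}(\theta)=\frac1N\sum_{i=1}^N l_{tr}(\theta;\xi_i),\qquad L_{tr}(\theta)=\mathbb E\,l_{tr}(\theta;\xi),\qquad\theta\in\mathbb R^p,$$

and $L_{ts}$ is the population meta-testing loss. Running the optimizer with parameter $\phi$ for $T$ steps gives $\theta^T_{tr}(\phi)$ on the training task and $\theta^T_{ts}(\phi)$ on the testing task. Vector norms are Euclidean and matrix norms are spectral.

### 4.2 Flatness-aware Meta-training

Hessian-regularized L2O selects

$$\phi^\ast\in\arg\min_\phi\Big\{\hat L_{tr}(\theta^T_{tr}(\phi))+\lambda\|\nabla^2\hat L_{tr}(\theta^T_{tr}(\phi))\|\Big\}.\tag{2}$$

The associated constraint level $B_{\rm Hessian}(\lambda)$ satisfies $\|\nabla^2\hat L_{tr}(\theta^T_{tr}(\phi^\ast))\|\le B_{\rm Hessian}(\lambda)$. Entropy-regularized L2O penalizes the negative local entropy $-\hat G_{tr}$ of $\hat L_{tr}$ instead, and its level satisfies $-\hat G_{tr}(\theta^T_{tr}(\phi^\ast);\gamma)\le B_{\rm Entropy}(\lambda)$.

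The **local basin** $U$ is the closed ball of radius $d$ around $\theta^T_{tr}(\phi^\ast)$. Let $\theta^\ast_{tr}$ and $\hat\theta^\ast_{tr}$ be the local minimizers of $L_{tr}$ and $\hat L_{tr}$ in $U$, and let $\theta^\ast_{ts}$ minimize $L_{ts}$. The discrepancy between the tasks is measured by

$$\Delta_T^\ast=\|\theta^T_{ts}(\phi^\ast)-\theta^T_{tr}(\phi^\ast)\|,\qquad \Delta_\theta^\ast=\|\theta^\ast_{tr}-\theta^\ast_{ts}\|,$$

$$\Delta_H^\ast=\|\nabla^2L_{ts}(\theta^\ast_{ts})-\nabla^2L_{tr}(\theta^\ast_{tr})\|,\qquad \Delta_1^\ast=\rho\Delta_T^\ast+\rho\Delta_\theta^\ast+\Delta_H^\ast.$$

### 4.3 Generalization Guarantee

Assumptions 1–4 of Yang et al. (2023a) and their constants are recalled in Appendix B.1. In particular, $L$ is the smoothness constant and $\mu$ is the strong convexity constant on $U$. Put $w=\frac{L-\mu}{L+\mu}$. Let $y_t$ be the iterates of gradient descent on $\hat L_{tr}$ with step size $\frac2{L+\mu}$, and let $T'$ be the time at which they enter $U$. The optimization error is measured against these iterates:

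- **(GD1)** $\hat L_{tr}$ is $L$-smooth on $U$, and $y_t\in U$ for $T'\le t\le T$.
- **(GD2)** $\hat L_{tr}(\theta^T_{tr}(\phi^\ast))\le\hat L_{tr}(y_T)$.

The published proof uses both conditions, in steps (*i*)–(*iii*) of its Lemma 4, although the published statement does not list them. Below, $\mathcal O(\cdot)$ hides factors that depend on $p$ and on the constants in the assumptions, but not on $N$, $T$, $\delta$ or $\lambda$.

**Theorem 2 (Generalization of Hessian-regularized L2O).** *Suppose Assumptions 1–4, (GD1) and (GD2) hold. Let $\delta\in(0,1)$, let $C_0>0$ be a universal constant, and put*

$$C=C_0\max\Big\{c_h,1,\log\frac{r\tau}\delta\Big\},\qquad\eta_\ast^2=\min\Big\{\frac{\epsilon^2}{\tau^2},\frac{\eta^2}{\tau^4},\frac{\eta^4}{\rho^2\tau^2}\Big\}.$$

*If $N\ge\max\{2,\,4Cp\log N/\eta_\ast^2\}$, then with probability at least $1-2\delta$,*

$$L_{ts}(\theta^T_{ts}(\phi^\ast))-L_{ts}(\theta^\ast_{ts})\le\frac12\big(\Delta_T^\ast+\Delta_\theta^\ast+E\big)^2\big(B_{\rm Hessian}(\lambda)+\Delta_1^\ast+E\big),\tag{3}$$

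*where $E=\mathcal O(w^{T-T'})+\mathcal O(\sqrt{C/N})$.*

This is the published bound with $\sqrt{C/N}$ in place of $\sqrt{C\log N/N}$. It follows from an explicit inequality. Define

$$s=\sqrt{\frac{p\log(2+2r\rho/\mu)+\log(1/\delta)}N},\qquad\bar s=\max\{s,s^2\},$$

$$e_T=\|\theta^T_{tr}(\phi^\ast)-\hat\theta^\ast_{tr}\|,\qquad u=e_T+\frac{2\tau s}\mu.$$

We show that, with probability at least $1-2\delta$,

$$L_{ts}(\theta^T_{ts}(\phi^\ast))-L_{ts}(\theta^\ast_{ts})\le\frac12\big(\Delta_T^\ast+\Delta_\theta^\ast+u\big)^2\big(B_{\rm Hessian}(\lambda)+\Delta_1^\ast+2\rho u+2\tau^2\bar s\big).\tag{4}$$

Inequality (4) holds for every $N\ge1$. It needs neither the Morse condition nor (GD1) and (GD2). The last two serve only to bound $e_T$.

The proof uses the objective (2) only through the bound on the Hessian at $\theta^T_{tr}(\phi^\ast)$. Applying Theorem 1 to $\hat L_{tr}$ at that point therefore gives the entropy version.

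**Corollary 1 (Generalization of entropy-regularized L2O).** *Suppose the conditions of Theorem 2 hold for the entropy-regularized optimizer, and $\hat L_{tr}$ is convex and $M$-Lipschitz. Then (3) holds with $\widetilde D^{-1}(B_{\rm Entropy}(\lambda))$ in place of $B_{\rm Hessian}(\lambda)$. For sufficiently large $m$, it also holds with $D^{-1}(B_{\rm Entropy}(\lambda))$.*

## 5 Role of the Comparison Condition

Condition (GD2) does not follow from (2), because the penalty can move the solution away from the minimizer. The next result, proved in Appendix C, measures this effect.

**Proposition 1 (Bias of the regularizer).**

*(a) Without (GD2), both (3) and the published bound can fail, even when (GD1) holds and some $\phi$ implements gradient descent.*

*(b) Suppose Assumptions 1 and 2 and (GD1) hold, and $\theta^T_{tr}(\phi)=y_T$ for some $\phi$. Then*

$$e_T\le2d\sqrt{L/\mu}\;w^{T-T'}+2\lambda\rho/\mu.$$

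Thus, if the optimizer class contains gradient descent, one can drop (GD2) from Theorem 2 at the cost of adding $\mathcal O(\lambda)$ to $E$.

## 6 Conclusion

The generalization guarantee for Hessian-regularized L2O follows from two tail bounds at each population minimum and a Taylor expansion. The rest of the empirical landscape need not resemble the population landscape. The proof also separates the statistical error from the bias of the regularizer, which must either be excluded by assumption or included in the bound.

## References

- M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.
- P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *J. Stat. Mech.*, 2019. arXiv:1611.01838.
- T. Chen et al. Learning to optimize: A primer and a benchmark. *JMLR* 23, 2022.
- D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17(52), 2012.
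- E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proc. London Math. Soc.* 13, 1913.
- S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018. arXiv:1607.06534.
- S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 2012.
- R. Sambharya and B. Stellato. Data-driven performance guarantees for classical and learned optimizers. arXiv:2404.13831, 2024.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- J. Yang, T. Chen, M. Zhu, F. He, D. Tao, Y. Liang and Z. Wang. Learning to generalize provably in learning to optimize. *AISTATS*, PMLR 206:9807–9825, 2023a. arXiv:2302.11085.
- J. Yang, X. Chen, T. Chen, Z. Wang and Y. Liang. M-L2O: Towards generalizable learning-to-optimize by test-time fast self-adaptation. *ICLR*, 2023b. arXiv:2303.00039.
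- M. Yi, R. Wang and Z.-M. Ma. Characterization of excess risk for locally strongly convex population risk. *NeurIPS*, 2022. arXiv:2012.02456.
- I. Zekhnini, P. Escande and F. Iutzeler. Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755, 2026.

# Supplementary Materials

## A Proof of Theorem 1

Write $g=\nabla f(\theta)$, $h=\|\nabla^2f(\theta)\|$ and $G=G(\theta;\gamma)$. Let $v$ be a unit top eigenvector of $\nabla^2f(\theta)$, with its sign chosen so that $\langle g,v\rangle\ge0$. Then

$$M\ge\langle\nabla f(\theta+mv),v\rangle\ge mh-\tfrac12\rho m^2,\qquad\text{so}\qquad m^2h\le A.\tag{5}$$

Integrating the convexity bound $f(\theta+z)\ge f(\theta)+\langle g,z\rangle$ gives

$$G\le-f(\theta)+\frac{\|g\|^2}{2\gamma}+\frac p2\log\frac{2\pi}\gamma.\tag{6}$$

By (5),

$$(1+h/\gamma)^{-p/2}=\mathbb E\,e^{-h\|Y\|^2/2}\ge e^{-A/2}\,\mathbb P(\|Y\|\le m),$$

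that is, $\frac p2\log(1+h/\gamma)\le\frac A2+C_m$. Adding this to (6) gives $\widetilde D(h)\le-G$. Since $\widetilde D$ is increasing, the first claim follows.

For the second claim, (6) together with $\|g\|\le M$ and $C_m\ge0$ gives

$$D(h)+G\le\log(1+h/\gamma)+\frac12\Big(p\log\gamma+\frac{M^2}\gamma\Big)-A.$$

Under the stated conditions, the first term is at most $h/\gamma\le A/(m^2\gamma)\le A/2$, and the second is at most $A/2$. Hence (1) holds.

For the last claim, take $f\equiv0$ and $m=M=\rho=1$. Then $D(0)+G=\frac p2\log\gamma-\frac32-C_1$. As $\gamma\to\infty$ we have $C_1\to0$, so this quantity becomes positive and (1) fails. ∎

## B Proof of Theorem 2

### B.1 Assumptions

Let $\mathbb B_r$ be the closed ball of radius $r$ around the origin. As is implicit in Yang et al. (2023a), the losses are twice continuously differentiable, and derivatives commute with expectations.

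**Assumption 1.** (a) $L_{tr}$ is $M$-Lipschitz. (b) $\nabla L_{tr}$ and $\nabla L_{ts}$ are $L$-Lipschitz. (c) The population and empirical Hessians of both tasks are $\rho$-Lipschitz.

**Assumption 2.** $L_{tr}$ and $\hat L_{tr}$ are $\mu$-strongly convex on $U$, and they have local minimizers $\theta^\ast_{tr}\in U$ and $\hat\theta^\ast_{tr}\in U$, respectively.

**Assumption 3.** For all $\theta\in\mathbb B_r$, $q\in\mathbb R^p$ and $\|v\|\le1$,

$$\mathbb E\exp\langle q,\nabla l_{tr}(\theta;\xi)-\nabla L_{tr}(\theta)\rangle\le e^{\tau^2\|q\|^2/2},$$

$$\mathbb E\exp\Big(\tau^{-2}\big|v^\top\big(\nabla^2l_{tr}(\theta;\xi)-\nabla^2L_{tr}(\theta)\big)v\big|\Big)\le2.$$

In addition, $L\le\tau^2p^{c_h}$ and $\rho\le\tau^3p^{c_h}$ for a constant $c_h$.

**Assumption 4.** (a) $U\subseteq\mathbb B_r$. (b) $L_{tr}$ is $(\epsilon,\eta)$-strongly Morse. That is, $\|\nabla L_{tr}\|>\epsilon$ on the boundary of $\mathbb B_r$, and at interior points where $\|\nabla L_{tr}\|\le\epsilon$, every eigenvalue of $\nabla^2L_{tr}$ has absolute value at least $\eta$.

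The proof uses only 1(c), 2, the two moment bounds in 3, and 4(a). Both $U$ and $\theta^\ast_{tr}$ may depend on the sample.

### B.2 Proof of Supporting Lemma

Consider the deterministic set

$$S=\{a\in\mathbb B_r:\ \nabla L_{tr}(a)=0,\ \nabla^2L_{tr}(a)\succeq\mu I\}.$$

**Lemma 1.** *With probability at least $1-2\delta$, every $a\in S$ satisfies*

$$\|\nabla\hat L_{tr}(a)\|\le2\tau s\qquad\text{and}\qquad\|\nabla^2L_{tr}(a)\|\le\|\nabla^2\hat L_{tr}(a)\|+2\tau^2\bar s.$$

*Proof.* **Counting.** For distinct $a,a'\in S$, both gradients vanish, so Taylor's formula gives

$$\mu\|a'-a\|\le\|\nabla^2L_{tr}(a)(a'-a)\|\le\frac\rho2\|a'-a\|^2.$$

The open balls of radius $\mu/\rho$ around the points of $S$ are therefore disjoint. They lie in $\mathbb B_{r+\mu/\rho}$, so comparing volumes gives $|S|\le(1+r\rho/\mu)^p$.

**Gradient.** Fix $a\in S$. Let $g=\nabla\hat L_{tr}(a)$, and let $Z\sim\mathcal N(0,I)$ be independent of the sample. Then

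$$\mathbb E\,e^{N\|g\|^2/(4\tau^2)}\overset{(i)}=\mathbb E\,e^{\sqrt{N/2}\,\langle Z,g\rangle/\tau}\overset{(ii)}\le\mathbb E\,e^{\|Z\|^2/4}=2^{p/2}.$$

Here (*i*) integrates over $Z$, and (*ii*) applies Assumption 3 to the $N$ independent centered summands of $g$, with $Z$ fixed. By Markov's inequality, $\mathbb P(\|g\|>2\tau s)\le2^{p/2}e^{-Ns^2}$.

**Curvature.** Let $v$ be a unit top eigenvector of the deterministic matrix $\nabla^2L_{tr}(a)$, and put

$$X_i=\tau^{-2}\,v^\top\big(\nabla^2L_{tr}(a)-\nabla^2l_{tr}(a;\xi_i)\big)v.$$

Their average $\bar X$ satisfies

$$\|\nabla^2L_{tr}(a)\|=v^\top\nabla^2\hat L_{tr}(a)v+\tau^2\bar X\le\|\nabla^2\hat L_{tr}(a)\|+\tau^2\bar X.$$

The $X_i$ are independent and centered, and $\mathbb Ee^{|X_i|}\le2$. For $0\le t\le1$, the exponential series gives $\mathbb Ee^{tX_i}\le1+t^2\,\mathbb E(e^{|X_i|}-1)\le e^{t^2}$. Take $t=\min\{s,1\}$, so that $t\bar s=s^2\ge t^2$. By Markov's inequality,

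$$\mathbb P(\bar X>2\bar s)\le e^{N(t^2-2t\bar s)}\le e^{-Ns^2}.$$

Summing over $S$ and using the definition of $s$, the total failure probability is at most

$$(1+r\rho/\mu)^p\,(2^{p/2}+1)\,e^{-Ns^2}=(2^{p/2}+1)\,2^{-p}\delta\le2\delta.\qquad∎$$

### B.3 Proof of Theorem 2

Write $x=\theta^T_{tr}(\phi^\ast)$, $a=\theta^\ast_{tr}$ and $\hat a=\hat\theta^\ast_{tr}$, and work on the event of Lemma 1. By Assumptions 2 and 4(a), we have $a\in S$ whichever basin is reached.

Strong convexity and $\nabla\hat L_{tr}(\hat a)=0$ give $\mu\|a-\hat a\|\le\|\nabla\hat L_{tr}(a)\|\le2\tau s$. Hence $\|x-a\|\le u$, and

$$R:=\|\theta^T_{ts}(\phi^\ast)-\theta^\ast_{ts}\|\le\Delta_T^\ast+\Delta_\theta^\ast+u.$$

Lemma 1 and the Lipschitz continuity of $\nabla^2\hat L_{tr}$ give

$$\|\nabla^2L_{ts}(\theta^\ast_{ts})\|\le\Delta_H^\ast+\|\nabla^2\hat L_{tr}(a)\|+2\tau^2\bar s\le\Delta_H^\ast+B_{\rm Hessian}(\lambda)+\rho u+2\tau^2\bar s.$$

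Since $\nabla L_{ts}(\theta^\ast_{ts})=0$, Taylor's formula gives

$$L_{ts}(\theta^T_{ts}(\phi^\ast))-L_{ts}(\theta^\ast_{ts})\le\tfrac12R^2\big(\|\nabla^2L_{ts}(\theta^\ast_{ts})\|+\rho R\big).$$

These three inequalities prove (4).

It remains to bound $e_T$ and $\bar s$. For $T'\le t<T$, we have $y_{t+1}-\hat a=\big(I-\frac2{L+\mu}H_t\big)(y_t-\hat a)$, where $H_t$ is the average of $\nabla^2\hat L_{tr}$ on the segment from $\hat a$ to $y_t$. By Assumption 2 and (GD1), $\mu I\preceq H_t\preceq LI$, so each step contracts by the factor $w$. Thus $\|y_T-\hat a\|\le2d\,w^{T-T'}$. By (GD2),

$$\frac\mu2e_T^2\le\hat L_{tr}(x)-\hat L_{tr}(\hat a)\le\hat L_{tr}(y_T)-\hat L_{tr}(\hat a)\le\frac L2\|y_T-\hat a\|^2,\tag{7}$$

so $e_T\le2d\sqrt{L/\mu}\;w^{T-T'}$.

Finally, $C\ge C_0$ and $\log(1/\delta)\le C/C_0+|\log(r\tau)|$, so $s^2=\mathcal O(C/N)$. The condition on $N$ makes $C/N$ bounded, and therefore $\bar s=\mathcal O(\sqrt{C/N})$. Substituting into (4) gives (3). ∎

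## C Proof of Proposition 1

**(a)** Let $p=1$ and $\lambda=1$, and give both tasks the noiseless loss $f(\theta)=\log\cosh\theta$. The optimizer is $\theta^{t+1}=\theta^t-\phi f'(\theta^t)$. On both tasks it starts at the point $\theta^0\in(0,1)$ with $\cosh\theta^0=\sqrt2$.

Since $f''=e^{-2f}$, the objective in (2) is $f+e^{-2f}$. This is smallest when $f=\frac12\log2=f(\theta^0)$. Hence $\phi^\ast=0$ is optimal, and the excess test loss equals $\frac12\log2$ for all $N$ and $T$.

We have $f'=\tanh$, $f''=1-(f')^2$ and $|f'''|<1$. Assumptions 1–4 therefore hold with

$$M=L=\rho=\tau=c_h=1,\quad d=2,\quad r=3,\quad\mu=(\cosh3)^{-2},\quad\epsilon=\tfrac12,\quad\eta=\tfrac34.$$

A gradient step of size at most $2$ does not increase $|\theta|$, and $[-\theta^0,\theta^0]\subset U$. So (GD1) holds with $T'=0$. All task discrepancies vanish, and $B_{\rm Hessian}(1)=\frac12$. The right side of (3), with or without the factor $\log N$, thus tends to $0$ as $N,T\to\infty$, while the left side stays at $\frac12\log2$.

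**(b)** Keep the notation of Appendix B.3, and put $q=\|y_T-\hat a\|$, $\kappa=L/\mu\ge1$ and $\beta=\lambda\rho/\mu$. Optimality in (2) and Assumption 1(c) give

$$\hat L_{tr}(x)\le\hat L_{tr}(y_T)+\lambda\rho(e_T+q).$$

Using this in place of (GD2) in (7) gives $e_T^2\le\kappa q^2+2\beta(e_T+q)$. Hence

$$(e_T-\beta)^2\le\kappa q^2+2\beta q+\beta^2\le(\sqrt\kappa\,q+\beta)^2.$$

So $e_T\le\sqrt\kappa\,q+2\beta$, and $q\le2d\,w^{T-T'}$ as before. ∎

## D Comparison of the Hidden Constants

This appendix is not needed for Theorem 2. Where (4) has $2\tau s/\mu$ and $2\tau^2\bar s$, the published proof has $2\tau\sigma/\eta$ and $\tau^2\sigma$, with $\sigma=\sqrt{Cp\log N/N}$. Since $\eta$ may exceed $\mu$, we show how Assumption 4(b) recovers the dependence on $\eta$. Put

$$\tilde s=\sqrt{\frac{p\log(18+18r\rho/\eta)+\log(1/\delta)}N}.$$

**Proposition 2.** *Suppose Assumptions 1–4 hold and $\tilde s\le\min\{1,\eta_\ast/16\}$. Then (4) holds with $4\tau\tilde s/\eta$ and $4\tau^2\tilde s$ in place of $2\tau s/\mu$ and $2\tau^2\bar s$.*

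*Proof.* Every $a\in S$ now has $\nabla^2L_{tr}(a)\succeq\eta I$, so $|S|\le(1+r\rho/\eta)^p$. There is a set $V$ of at most $9^p$ unit vectors such that $\|Q\|\le2\max_{v\in V}|v^\top Qv|$ for every symmetric matrix $Q$ (Vershynin, 2012, Lemmas 5.2 and 5.4).

Apply the two tail bounds from the proof of Lemma 1 with $\tilde s$, using the scalar one for each $v\in V$ and both signs. Outside an event of probability at most $(2^{p/2}+2\cdot9^p)18^{-p}\delta\le2\delta$, every $a\in S$ satisfies

$$\|\nabla\hat L_{tr}(a)\|\le2\tau\tilde s,\qquad\|\nabla^2\hat L_{tr}(a)-\nabla^2L_{tr}(a)\|\le4\tau^2\tilde s\le\eta/4.$$

Take $a=\theta^\ast_{tr}$ and $t=4\tau\tilde s/\eta\le\eta/(4\rho)$. If $\hat a\ne a$, let $v$ be the unit vector pointing from $a$ to $\hat a$. Then

$$\langle\nabla\hat L_{tr}(a+tv),v\rangle\ge-2\tau\tilde s+\tfrac34\eta t-\tfrac12\rho t^2\ge\tfrac18\eta t>0.$$

By convexity, this directional derivative is non-positive on the segment from $a$ to $\hat a$. Hence $\|\hat a-a\|<t$, and the rest of the proof of (4) is unchanged. ∎

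To compare the two pairs of constants, suppose $r\tau\ge1$, $\sigma\le1$ and $C_0\ge2$, and write $c=C/C_0$. The condition on $N$ in Theorem 2 gives $\sigma\le\eta_\ast/2$. We also have $p\le N$ and $\sigma\ge N^{-1/2}$. Therefore

$$\log(1/\delta)\le c,\qquad \frac{r\rho}\eta\le\frac{r\tau p^{c_h}}{2\sigma}\le e^cN^{c+1/2}.$$

It follows that $\tilde s^2\le K\sigma^2/C_0$ for an absolute constant $K$. If $C_0\ge64K$, then $\tilde s\le\sigma/8$. In this range Proposition 2 applies, and both of its statistical terms are smaller than the published ones.
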